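# A Short Convergence Proof for Interior Point Continuous Trajectories in Bound Constrained Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yue, Liao and Qian introduced two interior point dynamical systems, with a parameter $\gamma\ge\frac12$, for convex quadratic programming over the nonnegative orthant and over a box. They proved that if the optimal solution set is nonempty and bounded, every trajectory with an interior starting point converges to an optimal solution. We give a short, self-contained proof that treats both systems, arbitrary bounds and all $\gamma\ge\frac12$ at once. After a standard estimate shows that cluster points are optimal, two distinct cluster points are ruled out by a sum that must be both zero and positive. A brief additional argument shows that the existence of an optimal solution is enough.

**Key words:** *convex quadratic programming, continuous trajectory, affine scaling, first integral*

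**Mathematics Subject Classification:** *90C20, 90C51, 37N40*

## 1 Introduction

Consider the problem

$$\min\ q(x)=\tfrac12x^TQx+c^Tx\qquad \text{s.t.}\quad l\le x\le u, \tag{P}$$

in which $Q\in R^{n\times n}$ is symmetric positive semi-definite, $c\in R^n$, and $-\infty\le l_i<u_i\le+\infty$ for each $i$. Its two basic instances have the constraints $x\ge0$ and $0\le x\le e$, where $e=(1,\dots,1)^T$. Starting from a search direction of Tseng, Bomze and Schachinger [11], Yue, Liao and Qian [12] associated with these instances the systems

$$\dot x=-X^{2\gamma}(Qx+c)\qquad\text{and}\qquad \dot x=-X^{2\gamma}(I-X)^{2\gamma}(Qx+c), \tag{1.1}$$

where $X=\mathrm{diag}(x)$ and $\gamma\ge\frac12$. Their main theorem [12, Theorems 2.15, 2.17, 3.10 and 3.11] says that each trajectory starting in the interior converges to an optimal solution, provided that the optimal solution set is nonempty and bounded. They also proposed a system for general bounds [12, (3.8)], and expected the same conclusion for it.

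The difficulty is to show that there is only one cluster point when the optimal solutions are not unique and lie on the boundary. Three approaches to this question are relevant here.

(i) *Isolating a cluster point.* The proof in [12] obtains optimality from Barbalat's lemma, the connectedness of the limit set, and the constancy of the gradient on an auxiliary convex set. It then selects a cluster point of maximal support, distinguishes cases by the rank of a submatrix of $Q$, constructs first integrals, and isolates the point by the inverse function theorem. To our knowledge, this is the only earlier proof for the whole range $\gamma\ge\frac12$.

(ii) *Measuring a Bregman distance to a cluster point.* This approach appears in Losert and Akin [6], Alvarez, Bolte and Brahic [1], and Qian, Liao and Sun [9]; see also [8] for a related convergence result. It handles general smooth convex objectives. For (1.1) it needs $\gamma<1$, since otherwise the distance to a boundary point is infinite.

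(iii) *Using analyticity or definability.* Qian and Liao [7] proved convergence of the affine scaling trajectory, which corresponds to $\gamma=1$, for analytic convex objectives with linear constraints and a bounded optimal solution set. (Our comparison with [7] and [8] rests on their announced results, not on their proofs.) Chen, Fan and So [3] proved convergence of bounded mirror flows for definable objectives and kernels with closed domain, which for (1.1) again means $\gamma<1$.

In this paper we (a) prove the theorem of [12] for general bounds and all $\gamma\ge\frac12$ by a single argument, and (b) show that it remains true when the optimal solution set is nonempty but unbounded. Uniqueness of the cluster point comes from comparing the trajectory at two finite times, when it is still in the interior. The argument therefore needs no supports, ranks or connectedness, and no boundary analysis of a Bregman distance. It does use a property of quadratic functions that general convex functions lack (see Remark 2.7).

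Several ingredients are borrowed. Theorem 2.4 and its proof specialize [1, Proposition 4.1], so that, unlike [12], we use an auxiliary Lyapunov-type function. The first integrals in Lemma 2.5 are linear in the Legendre coordinates of [1, 2], and those belonging to directions within a fixed support already occur in [12]. Sign arguments of the kind used there are familiar from the uniqueness of positive equilibria in mass action kinetics [5] and from Stewart's bound on scaled projections [10], whose method Lemma 3.1 follows. Our contribution is to apply such an argument to a chord of the trajectory, with the difference of two cluster points as the direction.

Section 2 contains the complete proof of the theorem of [12]. Section 3 removes the boundedness assumption, Section 4 works out an example, and Section 5 concludes.

We write $F=\{x\in R^n\mid l\le x\le u\}$ for the feasible set, $q^*$ for the optimal value, and $\|\cdot\|$ for the 2-norm. Beyond calculus and elementary convexity, we use only two textbook facts [4]. First, if the right-hand side of an ODE is continuous and locally Lipschitz in the state, then each initial value problem has a unique maximal solution, and two solutions that agree at one time agree wherever both are defined. Second, for such an autonomous ODE on $R^n$, a bounded maximal forward solution exists for all time.

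## 2 A Short Proof for Bound Constrained Convex Quadratic Programming

Fix $\gamma\ge\frac12$ and put

$$g_i(r)=|r-l_i|^{2\gamma}\,|u_i-r|^{2\gamma},\qquad r\in R,$$

where a factor is replaced by $1$ if its bound is infinite. Then $g_i$ is locally Lipschitz, positive on $(l_i,u_i)$, and zero at each finite bound. We study

$$\dot x_i=-g_i(x_i)\,(Qx+c)_i,\quad i=1,\dots,n,\qquad x(0)=x^0,\quad l<x^0<u. \tag{2.1}$$

On $F$ this is system (3.8) of [12], and it includes both systems in (1.1). The hypothesis of [12] is the following. It holds automatically when all bounds are finite.

**Assumption 2.1.** *The optimal solution set of (P) is nonempty and bounded.*

### 2.1 Existence and feasibility of trajectory (2.1)

The right-hand side of (2.1) is locally Lipschitz on $R^n$, so there is a unique maximal solution $x(t)$, defined on an interval $[0,\beta)$.

**Lemma 2.2.** *On $[0,\beta)$ we have $l<x(t)<u$, and $q(x(t))$ is nonincreasing.*

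*Proof.* The component $x_i(t)$ solves the scalar equation $\dot r=-g_i(r)\,(Qx(t)+c)_i$. Each finite bound $l_i$ or $u_i$ is a constant solution of this equation, so by uniqueness $x_i(t)$ never meets it. Moreover,

$$\frac{d}{dt}q(x(t))=-\sum_i g_i(x_i)\,(Qx+c)_i^2\le0. \qquad\square$$

**Theorem 2.3.** *Under Assumption 2.1, $x(t)$ is bounded and $\beta=+\infty$.*

*Proof.* Let $z$ be optimal, and let $\rho$ exceed the diameter of the optimal solution set. The compact set $\{x\in F\mid\|x-z\|=\rho\}$ contains no optimal solution, so $q\ge q^*+\delta$ on it for some $\delta>0$. By convexity, $q(x)\ge q^*+\delta\|x-z\|/\rho$ whenever $x\in F$ and $\|x-z\|\ge\rho$. Since $q(x(t))\le q(x^0)$, the trajectory is bounded, and hence $\beta=+\infty$. $\square$

### 2.2 Optimality of the cluster points of trajectory (2.1)

**Theorem 2.4.** *Under Assumption 2.1, every cluster point of $x(t)$ as $t\to+\infty$ is an optimal solution of (P).*

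*Proof.* Fix $y$ with $l<y<u$, and let

$$V(t)=\sum_i\int_{y_i}^{x_i(t)}\frac{r-y_i}{g_i(r)}\,dr\ \ge\ 0 .$$

By (2.1) and convexity, $\dot V=(y-x)^T(Qx+c)\le q(y)-q(x)$. Integrating, and using that $q(x(t))$ is nonincreasing, we get

$$0\le V(t)\le V(0)+t\,\big[q(y)-q(x(t))\big].$$

Divide by $t$ and let $t\to+\infty$. It follows that every cluster point $a$ satisfies $q(a)\le q(y)$. Since $a\in F$ and the points $y$ are dense in $F$, $a$ is optimal. $\square$

### 2.3 Strong convergence of trajectory (2.1)

The next lemma says that no chord of the trajectory follows the signs of a direction along which $q$ is constant. Like Lemma 2.2, it does not need Assumption 2.1.

**Lemma 2.5.** *Let $d\ne0$ satisfy $Qd=0$ and $c^Td=0$. Then there are no times $s,t\in[0,\beta)$ such that*

$$d_i\,\big(x_i(t)-x_i(s)\big)>0\quad\text{for all } i \text{ with } d_i\neq0. \tag{2.2}$$

*Proof.* We have $d^T(Qx+c)=0$ for every $x$. Multiply (2.1) by $d_i/g_i(x_i)$, sum over $i$, and integrate from $s$ to $t$:

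$$\sum_i d_i\int_{x_i(s)}^{x_i(t)}\frac{dr}{g_i(r)}=-\int_s^t d^T\big(Qx(\tau)+c\big)\,d\tau=0. \tag{2.3}$$

Since $g_i>0$ on $(l_i,u_i)$, condition (2.2) would make the left-hand side positive. $\square$

**Theorem 2.6 (main theorem).** *Let $\gamma\ge\frac12$ and $l<x^0<u$, and let Assumption 2.1 hold. Then (2.1) has a unique solution on $[0,+\infty)$. It satisfies $l<x(t)<u$ for all $t\ge 0$, and it converges to an optimal solution $x^*$ of (P) as $t\to+\infty$.*

*Proof.* By Lemma 2.2 and Theorems 2.3 and 2.4, it remains to show that the bounded trajectory has only one cluster point. Suppose that $a\neq b$ are cluster points, and put $d=b-a$. Both points are optimal, so by convexity

$$q(a+\lambda d)=q(a)+\lambda\,d^T(Qa+c)+\tfrac12\lambda^2\,d^TQd$$

is constant for $\lambda\in[0,1]$. Thus $d^TQd=0$ and $d^T(Qa+c)=0$. As $Q$ is positive semi-definite, this gives $Qd=0$ and then $c^Td=0$.

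Now choose $s$ and $t$ with $x(s)$ close to $a$ and $x(t)$ close to $b$. Then $x(t)-x(s)$ is close to $d$, so (2.2) holds. This contradicts Lemma 2.5. $\square$

**Remark 2.7.** The quadratic form of $q$ served only to show that $d^T\nabla q\equiv0$. Theorem 2.6 therefore also holds with $q$ replaced by a convex real analytic function $f$ on $R^n$, and $Qx+c$ by $\nabla f(x)$. Indeed, $f(a+\lambda d)$ is constant on $[0,1]$, hence on $R$. Then $f(a)\ge f(x)+\nabla f(x)^T(a+\lambda d-x)$ for all real $\lambda$, which forces $d^T\nabla f(x)=0$. We make no claim for general smooth convex objectives.

### 2.4 Weak convergence and infinite stopping of trajectory (2.1)

The other trajectory properties in [12, Theorems 2.7, 2.8, 2.14, 3.3, 3.4 and 3.9] now follow at once.

**Corollary 2.8.** *In the setting of Theorem 2.6:*

*(i) $Qx(t)+c\to Qx^*+c$, and the $i$th component of this limit is nonnegative if $x_i^*=l_i$, zero if $l_i<x_i^*<u_i$, and nonpositive if $x_i^*=u_i$;*

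*(ii) $\dot x(t)\to0$;*

*(iii) if $\dot x(0)\ne0$, then $\dot x(t)\ne0$ for all $t\ge0$.*

*Proof.* Part (i) follows from continuity and the first-order optimality conditions at $x^*$. By (i), the right-hand side of (2.1) vanishes at $x^*$, which gives (ii). If $\dot x(\bar t)=0$ for some $\bar t$, then $x(\bar t)$ is an equilibrium, and the solution is constant by uniqueness. This proves (iii). $\square$

## 3 Extension to Unbounded Optimal Solution Sets

This section is not needed for the theorem of [12]. Boundedness of the optimal solution set was used above only to bound the trajectory, and Lemma 2.5 can do that as well. Let $M$ be the matrix obtained by appending the row $c^T$ to $Q$.

**Lemma 3.1.** *There is a constant $\kappa$, depending only on $Q$ and $c$, such that*

$$\|x(t)-x(s)\|\le\kappa\,\|M(x(t)-x(s))\|\qquad\text{for all } s,t\in[0,\beta).$$

*Proof.* For each nonzero $d\in\ker M$, the set

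$$U_d=\{v\in R^n\mid d_iv_i>0\text{ whenever }d_i\ne0\}$$

is open, is invariant under positive scaling, and contains $d$. Hence the complement $K$ of the union of these sets is a closed cone with $K\cap\ker M=\{0\}$. By compactness of $\{v\in K\mid \|v\|=1\}$, there is a $\kappa$ with $\|v\|\le\kappa\|Mv\|$ on $K$. Lemma 2.5 says that $x(t)-x(s)\in K$. $\square$

**Theorem 3.2.** *Let $\gamma\ge\frac12$ and $l<x^0<u$, and suppose only that (P) has an optimal solution. Then the conclusions of Theorem 2.6 and Corollary 2.8 hold.*

*Proof.* Let $z$ be optimal, and put $w=x(t)-z$ and $\varepsilon=q(x^0)-q^*$. By Lemma 2.2,

$$(Qz+c)^Tw+\tfrac12w^TQw=q(x(t))-q^*\le\varepsilon .$$

Both terms on the left are nonnegative, the first by the optimality of $z$. Therefore

$$\|Qw\|^2\le\|Q\|\,w^TQw\le2\|Q\|\varepsilon,\qquad |c^Tw|\le\varepsilon+\|z\|\,\|Qw\| .$$

So $Mx(t)$ is bounded on $[0,\beta)$. By Lemma 3.1 with $s=0$, $x(t)$ is bounded too, and hence $\beta=+\infty$. This replaces Theorem 2.3, and the proofs of Theorems 2.4 and 2.6 and of Corollary 2.8 apply unchanged. $\square$

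## 4 An Example

Example 4.1 of [12] has the constraint $x\ge0$ and the data

$$Q=\begin{pmatrix}1&1&1\\1&1&1\\1&1&3\end{pmatrix},\qquad c=\begin{pmatrix}-1\\-1\\1\end{pmatrix}.$$

The optimal solutions are $(\xi,1-\xi,0)^T$ with $0\le\xi\le1$. All of them lie on the boundary, so approach (ii) of Section 1 does not apply when $\gamma\ge1$.

Identity (2.3) with $d=(1,-1,0)^T$ says that $\int_{x_2(t)}^{x_1(t)}r^{-2\gamma}dr$ is constant in $t$. The limit of the trajectory is thus given by the unique $\xi\in(0,1)$ with

$$\int_{1-\xi}^{\xi}r^{-2\gamma}\,dr=\int_{x_2^0}^{x_1^0}r^{-2\gamma}\,dr .$$

For $\gamma=\frac12$ this is $\xi=x_1^0/(x_1^0+x_2^0)$. The formula explains the dependence on the starting point observed numerically in [12].

## 5 Conclusions

The convergence theorem of Yue, Liao and Qian follows from integrating (2.1) against two weights. The weights $(x_i-y_i)/g_i(x_i)$ show that cluster points are optimal, and the weights $(b_i-a_i)/g_i(x_i)$ show that any two cluster points $a$ and $b$ coincide. The proof is the same for all bounds and all $\gamma\ge\frac12$. With Lemma 3.1, it requires only that the convex quadratic program have an optimal solution.
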